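# The Limiting Minimax Risk of Estimating Multi-Label Calibration Error under a Well-Conditioned Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula models have been proposed as a way to estimate the canonical calibration error of a classifier with many interdependent labels. We determine how much data this takes, for the squared $L^2$ error per label. We assume that $K$ scores and $K$ thresholded latent labels have a Gaussian copula with unknown margins and correlations, and that the correlation matrix of the scores has eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$. Suppose there are $K^{\gamma}$ examples, $0<\gamma<1$, and effectively at least $K^{\alpha+o(1)}$ independent labels. For all $(\alpha,\gamma)$ outside countably many lines, we find the exact limit of the minimax risk as $K\to\infty$. With unrestricted label dependence the limit has a closed form, and it jumps at $\gamma=1/2,2/3,3/4,\ldots$. Consistent estimation needs $K^{1-o(1)}$ examples for every $\alpha$. Detecting miscalibration is much cheaper: its threshold is $K^{(1-\alpha)/2}$ examples.

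## 1 INTRODUCTION

A multi-label classifier is canonically calibrated if the conditional mean of the label vector, given the whole score vector, equals the score vector. This is stronger than calibrating each label separately, because one score can carry information about other labels. It is also much harder to measure. Without assumptions, even its multi-class analogue needs exponentially many examples in the number of classes (Gopalan et al., 2024).

Panda and Garain (2025) proposed a semiparametric remedy. They estimate the margins empirically, fit a parametric copula to scores and labels, and use the resulting calibration error as a training penalty. Their implementation uses the Gaussian copula and the squared $L^2$ error. Their analysis keeps the number of labels $K$ fixed and lets the sample size $N$ grow.

A copula is most needed when $K$ is large, however, and a training penalty is computed on batches that may be smaller than $K$. This leaves two questions. How accurately can the calibration error be estimated when $N\ll K$? And how does the answer depend on the interdependence of the labels?

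**Visible moments:** In the Gaussian copula model, each label defines a measure on the spectrum of the score correlation matrix. Its calibration error depends on the inverse moment of that measure. A small sample reveals only certain products of ordinary moments, averaged over the labels. We identify these products and prove that, in the minimax sense, nothing more can be used. The statistical problem then becomes a problem of polynomial approximation.

All our results assume the Gaussian copula model with score eigenvalues in $[1/\kappa,\kappa]$. We take $N=K^{\gamma+o(1)}$ with $0<\gamma<1$, and a lower bound $r=K^{\alpha+o(1)}=o(K)$ on the effective number of independent labels. The contributions are as follows.

**1.** We find the exact limit of the minimax absolute error for all $(\alpha,\gamma)$ outside countably many lines. An estimator that runs in time $O(KN^2)$ comes within any fixed margin of it (Theorem 1).

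**2.** When label dependence is unrestricted and $\gamma/(1-\gamma)$ is not an integer, the limit is
$$\frac1{4\pi}\arccos\left[\left(\frac{1-\rho^L}{1+\rho^L}\right)^2\right],\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad L=\left\lfloor\frac{\gamma}{1-\gamma}\right\rfloor. \tag{1}$$

**3.** For every $\alpha$, uniformly consistent estimation is possible if and only if $N\ge K^{1-o(1)}$ (Theorem 3 and Corollary 1).

**4.** A simple surrogate controls the calibration error from both sides and is estimable when $\alpha+2\gamma>1$. When $\alpha+2\gamma<1$, no test can tell an error near $0$ from an error near $1/4$ (Theorem 2).

## 2 RELATED WORK

**Copula Modeling:** High-dimensional Gaussian copulas with unknown margins were studied by Liu et al. (2009), and with thresholded binary variables by Fan et al. (2017). Liu (2019) used copulas for multi-label learning. These works estimate the copula itself. We assume no sparsity and take $N\ll K$, so we estimate the calibration error directly.

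**Calibration:** Popordanoska et al. (2022) and Berta et al. (2026) give estimators of multi-class canonical calibration errors. Widmann et al. (2019) give unbiased estimators of kernel surrogates, and the statistic in Section 6 is of this type. Lee et al. (2023) obtain minimax testing rates under smoothness for a fixed number of classes.

**Explained Variance:** The closest results concern a single response. With known design covariance in dimension $K$, the explained variance can be estimated once $N\gg\sqrt K$ (Dicker, 2014). With unknown, well-conditioned covariance, Kong and Valiant (2018) reach error $\varepsilon$ from roughly $K^{1-c/\log(1/\varepsilon)}$ examples, and they also treat a logistic model. Our chain statistics, and the idea of approximating the inverse covariance by a polynomial, come from their paper. Verzelen and Gassiat (2018) show that consistency fails when $N^{1+\varsigma}=o(K)$, for a condition number that depends on $\varsigma$.

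These results do not give matching thresholds or the limiting risk. We obtain both, with binary labels, unknown margins and many dependent responses.

The duality between polynomial approximation and moment matching is due to Lepski et al. (1999); see also Cai and Low (2011). Chételat and Wells (2019) found a related infinite sequence of transitions for Wishart matrices. The main new step here is Lemma 4. It shows that the evidence supplied by different labels adds in quadrature, even though all labels share one design with unknown covariance.

## 3 PRELIMINARIES

Let $h=h(\mathbf x)\in[0,1]^K$ be the score vector of a fixed classifier, and let $y\in\{0,1\}^K$ be the label vector. We write $\Phi$ and $\varphi$ for the standard normal CDF and density, and $p(t)=1-\Phi(t)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C,c>0$ may depend on all fixed parameters, but not on $K$ or on the law of $(h,y)$.

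**Definition 1** (Calibration Error). *The squared canonical calibration error per label is*
$$\mathcal C=\frac1K\,CE_2(h)^2=\frac1K\,E\big|E[y\mid h]-h\big|^2 .$$

**Definition 2** (Gaussian Copula Model). *For $\kappa>1$ and $1\le r\le K$, let $\mathcal P_K(\kappa,r)$ be the set of laws of $(h,y)$ with the following properties.*

- *Each $h_j$ has a continuous CDF $F_j$. Put $X_j=\Phi^{-1}(F_j(h_j))$.*
- *There are thresholds $t_j$ and standard normal variables $z_j$ such that $y_j=\mathbb 1(z_j>t_j)$ and $(X,z)$ is jointly Gaussian, possibly degenerate.*
- *The eigenvalues of $\Sigma=\operatorname{Cov}(X)$ lie in $[1/\kappa,\kappa]$.*
- *$\|\operatorname{Cov}(y)\|_F^2\le K^2/r$.*

The second condition holds whenever the continuous labels of Panda and Garain have a Gaussian copula with the scores, since $y_j$ is a threshold of such a label.

The last condition says that there are effectively at least $r$ independent labels. It holds, for example, when the labels form $r$ independent groups of equal size. It is vacuous for $r=1$.

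**Definition 3** (Minimax Risk). *With the infimum over all estimators based on $N$ iid copies of $(h,y)$,*
$$\mathcal R_K(N,r)=\inf_{\hat{\mathcal C}}\ \sup_{\mathcal P_K(\kappa,r)}E|\hat{\mathcal C}-\mathcal C| .$$

We use three standard facts (Janson, 1997; Vershynin, 2018).

**Fact 1.** Let $\Psi(\theta,t)=P(Z>t,Z'>t)$, where $(Z,Z')$ is standard bivariate normal with correlation $\theta$. Then $\Psi(\cdot,t)$ is a power series with nonnegative coefficients that begins $p(t)^2+\varphi(t)^2\theta$, and $\Psi(1,t)=p(t)$. Moreover,
$$\partial_\theta\Psi(\theta,t)=\frac{\exp(-t^2/(1+\theta))}{2\pi\sqrt{1-\theta^2}} .$$
As a function of the prevalence $p(t)$, $\Psi$ is $2$-Lipschitz.

**Fact 2.** If $G$ is a standard Gaussian $M\times k$ matrix and $\delta=(\sqrt k+s)/\sqrt M$, then $\|G^TG/M-I\|\le 2\delta+\delta^2$ with probability at least $1-2e^{-s^2/2}$.

**Fact 3.** Let $W$ be a standard Gaussian vector and $0<\sigma\le1$. Given a real polynomial $Q$, form $H_Q$ by replacing each monomial $w^k$ with the Hermite polynomial $\sigma^{-|k|}\mathrm{He}_k$. Then
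$$E\big[H_Q(W)e^{\sigma\langle w,W\rangle}\big]=Q(w)\,e^{\sigma^2|w|^2/2},\qquad \|H_Q(W)\|_{L^2}\le\sigma^{-\deg Q}\|Q\|_{(2)} .$$
Here $\|Q\|_{(q)}$ is the $L^q$ norm of $Q$ evaluated at independent standard *complex* Gaussians. If $Q$ and $Q'$ share no monomial, then $H_Q(W)$ and $H_{Q'}(W)$ are orthogonal.

## 4 METHODOLOGY

### 4.1 Copula Modeling

Let $c_j=\operatorname{Cov}(X,z_j)$ and $\theta_j=c_j^T\Sigma^{-1}c_j\in[0,1]$. Two copies of $z_j$ that are conditionally independent given $X$ have correlation $\theta_j$. Since $X$ and $h$ determine each other almost surely,
$$\mathcal C=\frac1K\sum_{j=1}^K\Big(\Psi(\theta_j,t_j)+E[h_j^2-2y_jh_j]\Big). \tag{2}$$
Sample means estimate the second term with error $O(N^{-1/2})$, so only the first term is difficult. We also have $\operatorname{Cov}(X,y_j)=\varphi(t_j)c_j$.

For a finite positive measure $\nu$ on $[1/\kappa,\kappa]$, put
$$\theta(\nu)=\int\lambda^{-1}d\nu,\qquad m_\ell(\nu)=\int\lambda^{\ell-1}d\nu\quad(\ell\ge1).$$
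Let $\mathcal M$ be the weakly compact set of such measures with $\theta(\nu)\le1$. The spectral measure $\nu_j$ of $\Sigma$ at the vector $c_j$ belongs to $\mathcal M$. It satisfies $\theta(\nu_j)=\theta_j$ and $m_\ell(\nu_j)=c_j^T\Sigma^{\ell-1}c_j$.

**Definition 4** (Visible Polynomials). *Fix $\gamma\in(0,1)$ and $\alpha\in[0,1]$, and put $w_\ell=\ell-\gamma(\ell+1)$. The weight of a monomial $m_{\ell_1}\cdots m_{\ell_k}$ is $\sum_s\max(w_{\ell_s},0)$. Let $\mathcal V$ be the span of the monomials of weight at most $\alpha$, including the constant $1$. Define*
$$d_t=\inf_{P\in\mathcal V}\ \sup_{\nu\in\mathcal M}\big|\Psi(\theta(\nu),t)-P(\nu)\big|,\qquad \mathcal E(\alpha,\gamma)=\sup_{t\in\mathbb R}d_t .$$
*The pair $(\alpha,\gamma)$ is regular if either $\alpha>0$ and no monomial has weight exactly $\alpha$, or $\alpha=0$ and no $w_\ell$ is zero.*

The pairs that are not regular lie on countably many lines. The sequence $w_\ell$ increases to infinity, and $w_\ell\le0$ exactly when $\ell\le L=\lfloor\gamma/(1-\gamma)\rfloor$. We call $m_1,\ldots,m_L$ the *free* moments.

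### 4.2 Estimators of the Margins

Use half of the sample to compute the empirical CDFs $\hat F_j$, the empirical prevalences $\hat p_j$, and $\hat t_j=p^{-1}(\hat p_j)$. For a constant $B$, let $f_j$ be $\Phi^{-1}(\hat F_j(h_j))$ clipped to $[-B,B]$.

Group the remaining examples into pairs. From each pair form
$$D=\frac{f-f'}{\sqrt2},\qquad e=\frac{y-y'}{\sqrt2}.$$
Conditionally on the first half, these vectors are exactly centered. Under this conditioning, write $S=E[DD^T]$ and $u_j=E[e_jD]$.

### 4.3 Estimation of the Copula Moments

Divide the pairs into a constant number of blocks, each of size $n\asymp N$. A block gives sample means $\hat u_j$ of $e_jD$ and $\hat S$ of $DD^T$. Using $\ell+1$ different blocks, form the chain
$$\hat b_{j,\ell}=(\hat u_j')^T\hat S_{\ell-1}\cdots\hat S_1\hat u_j .$$
It is unbiased for $b_{j,\ell}=u_j^TS^{\ell-1}u_j$. To estimate a product of such quantities, multiply chains built on disjoint blocks. All labels use the same assignment of blocks.

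Fix $\eta>0$ and finitely many thresholds whose prevalences form an $\eta$-net of $[0,1]$. For each such threshold $t$, choose $P_t\in\mathcal V$ within $d_t+\eta$ of $\Psi(\theta(\cdot),t)$. Then define $\hat\Psi_j$ as follows.

- If $\hat p_j\notin[\eta,1-\eta]$, put $\hat\Psi_j=\hat p_j$.
- Otherwise take the $P_t$ whose prevalence is nearest to $\hat p_j$. Replace each of its monomials $\prod_sm_{\ell_s}$ by $\prod_s\hat b_{j,\ell_s}/\varphi(\hat t_j)^2$.

The estimator $\hat{\mathcal C}$ substitutes $\hat\Psi_j$ and sample means into (2), and clips the result to $[0,1]$. It can be computed from the Gram matrices between blocks in $O(KN^2)$ operations.

## 5 MINIMAX OPTIMALITY OF $\hat{\mathcal C}$

**Assumption 1.** *The numbers $\kappa>1$, $\gamma\in(0,1)$ and $\alpha\in[0,1]$ are fixed and known. As $K\to\infty$, we have $N=K^{\gamma+o(1)}$, $1\le r=K^{\alpha+o(1)}$ and $r=o(K)$.*

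The four lemmas below are stated under this assumption. All proofs are in the appendix. The first two lemmas control the bias and the variance.

**Lemma 1.** *There are numbers $\delta_B\to0$ as $B\to\infty$ such that the following holds with probability tending to one over the first half of the sample, uniformly over $\mathcal P_K(\kappa,r)$.*

1. *$\max_j|\hat p_j-p(t_j)|=o(1)$.*
2. *$\|S-\Sigma\|\le\delta_B$. Also $|\operatorname{Cov}(f,v)-\operatorname{Cov}(X,v)|\le\delta_B$ for every random variable $v$ with $|v|\le1$.*
3. *$\operatorname{Var}(D^THD)\le C\|H\|_F^2$ for every matrix $H$.*

**Lemma 2.** *Condition on a first half for which Lemma 1 holds. Let $e$ be any centered function of a pair with $|e_j|\le2$ and $\|\operatorname{Cov}(e)\|_F^2\le CK^2/r$. For fixed $\ell_1,\ldots,\ell_k$ and bounded coefficients $a_j$,*
$$\operatorname{Var}\Big(\frac1K\sum_ja_j\prod_{s=1}^k\hat b_{j,\ell_s}\Big)\le \frac Cn+\frac Cr\ \max_{\emptyset\ne I\subseteq\{1,\ldots,k\}}\ \prod_{s\in I}\frac{K^{\ell_s}}{n^{\ell_s+1}} .$$

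For the lower bound, call two probability measures $\Pi_0,\Pi_1$ on $\mathcal M$ *matched* if they give the same integral to every $P\in\mathcal V$. Their *gap* at $t$ is $\int\Psi(\theta(\nu),t)\,d(\Pi_1-\Pi_0)$. Call a matched pair *tame* if it has three further properties.

- Both measures have finite support, and they have a common atom $\mu^*$.
- The free moments are constant on the union of the supports.
- There are points $\lambda_1,\ldots,\lambda_d\in(1/\kappa,\kappa)$ such that every $\nu$ in this union has support exactly $\{\lambda_1,\ldots,\lambda_d\}$ and $\theta(\nu)<1$.

**Lemma 3.** *Fix $t$.*

1. *The largest gap of a matched pair is $2d_t$. It is attained by a pair whose free moments are constant on the union of the supports.*
2. *Suppose a matched pair has constant free moments and positive gap. Then it can be replaced by a tame pair while changing each $\int\Psi\,d\Pi_b$ by arbitrarily little.*

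**Lemma 4.** *Let $(\Pi_0,\Pi_1)$ be tame, and fix $t\in\mathbb R$ and $\tau\in(0,1]$. There are two priors on laws of $(h,y)$, indexed by $b\in\{0,1\}$, with the following properties.*

1. *Under either prior, the law lies in $\mathcal P_K(\kappa,r)$ with probability tending to one.*
2. *Under prior $b$, the error $\mathcal C$ converges in probability to*
$$v_b=\int\Psi(\theta(\nu),t)\,d\Pi_b-p(t)+\frac14+\frac{\tau^2}{12}.$$
3. *The total variation distance between the two marginal laws of the sample tends to zero.*

These lemmas give the main result.

**Theorem 1.** *Under Assumption 1, $\liminf_K\mathcal R_K(N,r)\ge\mathcal E(\alpha,\gamma)$. If $(\alpha,\gamma)$ is regular, then*
$$\lim_{K\to\infty}\mathcal R_K(N,r)=\mathcal E(\alpha,\gamma).$$
*In the regular case, for every $\varepsilon>0$ one can choose $\eta$ and $B$ so that the worst-case risk of $\hat{\mathcal C}$ is at most $\mathcal E(\alpha,\gamma)+\varepsilon$ for large $K$.*

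## 6 TRAINABLE CALIBRATION ERROR

A training penalty need not equal the calibration error. It is enough that it is small exactly when the error is small. Define the marginal error and a cross-covariance term by
$$\mathcal C_{\rm mar}=\frac1K\sum_jE\big(E[y_j\mid h_j]-h_j\big)^2,\qquad \mathcal G=\frac1K\|\operatorname{Cov}(X,y-h)\|_F^2 .$$
To estimate $\mathcal G$, build $e$ from the residual $y-h$ instead of $y$, and use two blocks $I,J$:
$$\hat{\mathcal G}=\frac1{Kn^2}\sum_{i\in I,\ i'\in J}\langle e^{(i)},e^{(i')}\rangle\,\langle D^{(i)},D^{(i')}\rangle .$$
Given the estimated margins, this is unbiased for $K^{-1}\|\operatorname{Cov}(f,y-h)\|_F^2$. With the features $f$ held fixed, it is a quadratic function of the scores.

**Theorem 2.** *Every law in $\mathcal P_K(\kappa,r)$ satisfies*
$$\max(\mathcal C_{\rm mar},\,\mathcal G/\kappa)\le\mathcal C\le\mathcal C_{\rm mar}+\sqrt{\kappa\mathcal G}. \tag{3}$$
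*Under Assumption 1, the following also hold.*

1. *If $\alpha+2\gamma>1$, then $\mathcal C_{\rm mar}$ and $\mathcal G$ can be estimated with uniformly vanishing risk.*
2. *If $\alpha+2\gamma<1$ and $0<\varepsilon<1/8$, then for every test of $\mathcal C\le\varepsilon$ against $\mathcal C\ge\frac14-\varepsilon$, the two worst-case error probabilities sum to at least $1-o(1)$.*

Thus the critical batch size for detecting miscalibration is $\sqrt{K/r}$, up to a factor $K^{o(1)}$.

## 7 EXPLICIT VALUES OF THE RISK

**Theorem 3.** *Let $\kappa>1$, $\gamma\in(0,1)$ and $\alpha\in[0,1]$, and let $\rho$ and $L$ be as in (1).*

1. *$\mathcal E(0,\gamma)$ equals the expression in (1).*
2. *For a constant $c_\kappa>0$ that depends only on $\kappa$,*
$$\frac{c_\kappa\,\rho^{L/2}}{L+1}\le\mathcal E(\alpha,\gamma)\le\frac{\rho^{L/2}}4 .$$
3. *$\mathcal E(\alpha,\gamma)=1/8$ if $\alpha+2\gamma<1$, and $\mathcal E(\alpha,\gamma)<1/8$ otherwise.*
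4. *If $\gamma<1/2$ and $k=\lfloor\alpha/(1-2\gamma)\rfloor\ge1$, then $\mathcal E(\alpha,\gamma)\le C_0(1/k+\sqrt{\kappa-1})$ for a universal constant $C_0$.*

**Corollary 1.** *Let $\kappa$ and $r$ be as in Assumption 1, and let $N=N(K)$ be arbitrary. Then $\mathcal R_K(N,r)\to0$ if and only if $\liminf\log N/\log K\ge1$. For every $\alpha$, the infimum $\gamma(\varepsilon)$ of the exponents with $\mathcal E(\alpha,\gamma)\le\varepsilon$ satisfies*
$$1-\gamma(\varepsilon)\sim\frac{\log(1/\rho)}{2\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0 .$$

For $\kappa=3$ and unrestricted label dependence, formula (1) gives these values.

| $\gamma$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ |
|---|---|---|---|---|---|
| Limiting risk | 0.125 | 0.116 | 0.096 | 0.073 | 0.054 |

Parts 3 and 4 of Theorem 3 show that label dependence can matter greatly. If the scores are weakly correlated and $\gamma$ is slightly below $1/2$, the risk is small for weakly dependent labels, while it is $1/8$ for unrestricted ones. Part 2 shows that this advantage does not lower the exponent needed for consistency.

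## 8 CONCLUSION

Under a well-conditioned Gaussian copula, we found the limiting minimax risk for the squared canonical calibration error at every regular pair $(\alpha,\gamma)$. Measuring the error consistently takes nearly as many examples as there are labels. Detecting it takes about $\sqrt{K/r}$.

The results are asymptotic, and the constants in the estimator grow with the requested accuracy. We do not determine the limit at nonregular pairs or treat other $L^p$ errors. We also do not analyze training with $\hat{\mathcal G}$, during which a classifier may leave the copula model.

## References

Berta, E., Braun, S., Bach, F., Jordan, M. I., and Holzmüller, D. (2026). V-ECE: Estimating general expected calibration errors. arXiv:2602.24230.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

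Chételat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. *Annals of Statistics*, 47.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101.

Fan, J., Liu, H., Ning, Y., and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society B*, 79.

Gopalan, P., Hu, L., and Rothblum, G. N. (2024). On computationally efficient multi-class calibration. *COLT*. arXiv:2402.07821.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lee, D., Huang, X., Hassani, H., and Dobriban, E. (2023). T-Cal: An optimal test for the calibration of predictive models. *JMLR*, 24.

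Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Liu, H., Lafferty, J., and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *JMLR*, 10.

Liu, W. (2019). Copula multi-label learning. *NeurIPS*.

Panda, A. and Garain, U. (2025). Copula based trainable calibration error estimator of multi-label classification with label interdependencies. *AISTATS*, PMLR 258.

Popordanoska, T., Sayer, R., and Blaschko, M. (2022). A consistent and differentiable Lp canonical calibration error estimator. *NeurIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24.

Widmann, D., Lindsten, F., and Zachariah, D. (2019). Calibration tests in multi-class classification: A unifying framework. *NeurIPS*.

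## APPENDIX

### Missing Proofs

### Proof of Lemma 1

Since $N/\log K\to\infty$, Hoeffding's inequality and a union bound give part 1. The Dvoretzky–Kiefer–Wolfowitz inequality likewise gives $\max_j\|\hat F_j-F_j\|_\infty=o(1)$ with probability tending to one. The clipped function $\Phi^{-1}$ is Lipschitz on $[0,1]$. Hence, on this event,
$$\max_jE(f_j-X_j)^2\le E(|X_1|-B)_+^2+o(1).$$

For square-integrable functions $\psi_j$, Mehler's formula gives $\operatorname{Cov}\big((\psi_j(X_j))_j\big)=\sum_{k\ge1}\Lambda_k\Sigma^{\circ k}\Lambda_k$. Here $\Lambda_k$ is the diagonal matrix of $k$th normalized Hermite coefficients, and $\Sigma^{\circ k}$ is the entrywise power. Entrywise multiplication by a correlation matrix does not increase the operator norm. Therefore
$$\big\|\operatorname{Cov}\big((\psi_j(X_j))_j\big)\big\|\le\kappa\max_j\operatorname{Var}\psi_j(X_j). \tag{4}$$
Applying (4) to $f-X$ and using Cauchy–Schwarz proves part 2.

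For part 3 we may take $H$ symmetric. Put $\bar f=f-Ef$ and write $X=X^0+\kappa^{-1/2}W$, where $W$ is standard Gaussian and independent of $X^0$. Given $X^0$, the coordinates of $\bar f$ are independent and bounded. Their conditional means $g_j(X^0_j)$ and variances $\beta_j(X_j^0)$ are $C$-Lipschitz, because Gaussian smoothing of a bounded function is Lipschitz.

Expanding the quadratic form around $g$ gives
$$\operatorname{Var}(\bar f^TH\bar f\mid X^0)\le C(|Hg|^2+\|H\|_F^2).$$
The conditional mean is $g^THg+\sum_jH_{jj}\beta_j$, and its squared gradient obeys the same bound. Also $Eg=0$ and $\operatorname{Cov}(g)\preceq S$, so $E|Hg|^2\le C\|H\|_F^2$. The Gaussian Poincaré inequality now gives $\operatorname{Var}(\bar f^TH\bar f)\le C\|H\|_F^2$. The same argument applies to the $2K$-vector $(\bar f,\bar f')$, and $D^THD$ is a quadratic form in that vector. ∎

### Proof of Lemma 2

We have $n\le K$ for large $K$. Let $\ell_*=\max_s\ell_s$. For two labels $j,j'$, put
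$$\delta=\delta_{jj'}=K^{-1/2}+|E\,e_je_{j'}|+\sum_{i=0}^{2\ell_*}|u_j^TS^iu_{j'}|\le C .$$
Let $\mathbf u$ be the matrix with columns $u_j$, and let $S^+$ be the pseudoinverse of $S$. Linear regression of $e$ on $D$ gives $\mathbf u^TS^+\mathbf u\preceq\operatorname{Cov}(e)$. Thus $0\preceq\mathbf u^TS^i\mathbf u\preceq C\operatorname{Cov}(e)$, and
$$K^{-2}\sum_{j,j'}\delta_{jj'}^2\le C/r. \tag{5}$$

We first treat one chain, of length $\ell\le\ell_*$. For $0\le s<\ell$ define $\Gamma_s$ and $B_s$ by
$$\Gamma_s=E\big[(\hat S_s\cdots\hat S_1\hat u_j)(\hat S_s\cdots\hat S_1\hat u_{j'})^T\big]=S^su_ju_{j'}^TS^s+B_s .$$
Lemma 1(3) and duality show that $\|E[v(DD^T-S)]\|_F\le C\sqrt{\operatorname{Var}v}$ for every scalar random variable $v$. Apply this with $v=e_je_{j'}$ and with $v=D^T\Gamma_sD$, and use
$$\Gamma_{s+1}=(1-\tfrac1n)S\Gamma_sS+\tfrac1nE\big[(D^T\Gamma_sD)DD^T\big].$$
This gives
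$$B_0=\frac{\tau_0S+R_0}n,\qquad B_{s+1}=SB_sS+\frac{\tau_{s+1}S+R_{s+1}}n, \tag{6}$$
where $\tau_0=E\,e_je_{j'}$, $\tau_{s+1}=\operatorname{tr}(\Gamma_sS)$, $\|R_0\|_F\le C$ and $\|R_{s+1}\|_F\le C(1+\|B_s\|_F)$.

Now $|\tau_{s+1}|\le\delta+C\sqrt K\|B_s\|_F$ and $\delta\sqrt K\ge1$. Induction on $s$ therefore gives
$$|\tau_s|\le C\delta\Big(\frac Kn\Big)^s,\qquad \|R_s\|_F\le C+\frac{C\delta}{\sqrt K}\Big(\frac Kn\Big)^s,\qquad \|B_s\|_F\le\frac{C\delta}{\sqrt K}\Big(\frac Kn\Big)^{s+1}.$$
Since $E[\hat b_{j,\ell}\hat b_{j',\ell}]=\langle\Gamma_{\ell-1},\Gamma_0\rangle$, we have
$$\operatorname{Cov}(\hat b_{j,\ell},\hat b_{j',\ell})=\langle B_{\ell-1},B_0\rangle+u_j^TB_{\ell-1}u_{j'}+u_j^TS^{\ell-1}B_0S^{\ell-1}u_{j'} .$$
The first term is at most $C\delta^2K^\ell/n^{\ell+1}$ in absolute value. Expand the other two using (6). Each resulting term is at most $(|\tau_s|\delta+C\|R_s\|_F)/n$ for some $s<\ell$. Using $K^{-1/2}\le\delta$, we obtain
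$$|\operatorname{Cov}(\hat b_{j,\ell},\hat b_{j',\ell})|\le C\Big(\frac1n+\delta^2\frac{K^\ell}{n^{\ell+1}}\Big).$$

Different chains in a product use independent blocks. So the covariance of the products for $j$ and $j'$ is
$$\prod_s\big(b_{j,\ell_s}b_{j',\ell_s}+\operatorname{Cov}(\hat b_{j,\ell_s},\hat b_{j',\ell_s})\big)-\prod_sb_{j,\ell_s}b_{j',\ell_s}.$$
The numbers $b_{j,\ell}$ and $\delta$ are bounded. This covariance is therefore at most $C/n+C\delta^2\max_{I\ne\emptyset}\prod_{s\in I}K^{\ell_s}/n^{\ell_s+1}$ in absolute value. Average over $j,j'$ and apply (5). ∎

### Proof of Lemma 3

*Part 1.* Subtracting any $P\in\mathcal V$ from $\Psi$ shows that every gap is at most $2d_t$. The claim is trivial if $d_t=0$. Otherwise, the Hahn–Banach and Riesz theorems give a signed measure on $\mathcal M$ of total variation one that annihilates $\mathcal V$ and integrates $\Psi$ to $d_t$. Since $1\in\mathcal V$, it has the form $(\Pi_1-\Pi_0)/2$ for a matched pair.

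The space $\mathcal V$ is spanned by products of an arbitrary polynomial in the free moments with one of finitely many monomials in the other moments. By the Weierstrass theorem, the vector of free moments has the same law under $\Pi_0$ and $\Pi_1$. For the same reason, the conditional means of those finitely many monomials agree almost surely. Condition on a value of the free moments at which they agree and the conditional gap is at least $2d_t$.

*Part 2.* By Carathéodory's theorem we may make both supports finite, preserving the integrals of $\Psi$ and of those monomials. By the same theorem we may make each $\nu$ in the supports finitely supported, preserving $\theta(\nu)$ and the finitely many moments that occur in $\mathcal V$.

Now apply the same three operations to all these $\nu$:

1. Multiply by a number slightly below one.
2. Push forward by an affine map, close to the identity, that sends $[1/\kappa,\kappa]$ into its interior.
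3. Add a small common measure that charges every atom now in use.

Each operation replaces $m_\ell$ by a fixed affine combination of $m_1,\ldots,m_\ell$. Weights are nondecreasing in $\ell$, so this substitution maps $\mathcal V$ into itself. It therefore preserves matching, and it keeps the free moments constant. If the last two changes are small enough relative to the first, then $\theta<1$ throughout.

Finally, mix each $\Pi_b$ with the same small point mass at one of these measures, which we call $\mu^*$. By continuity of $\Psi$, the integrals change by arbitrarily little. ∎

### Proof of Lemma 4

**Step 1: Construction.** Choose $a$ with $1/\kappa<a<\min(1,\lambda_1,\ldots,\lambda_d)$, and put $s_i=\lambda_i-a$. Let
$$M=\lfloor K/2\rfloor,\qquad R=\lceil\max(r,\log K)\rceil .$$
Then $R\to\infty$, $R=K^{\alpha+o(1)}$ and $R=o(K)$.

Let $U$ be an $M\times Rd$ matrix with independent columns $U_{gi}\sim\mathcal N(0,I/M)$, for $g\le R$ and $i\le d$. Put $\epsilon_K=(R/K)^{1/4}$ and define the cutoff
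$$\chi(U)=\min\big\{1,\ (2-\|U^TU-I\|/\epsilon_K)_+\big\}.$$
It has compact support and is $O(K)$-Lipschitz. By Fact 2, $P(\chi\ne1)\le2e^{-c\sqrt K}$.

Let $\boldsymbol\mu=(\mu_1,\ldots,\mu_R)$, where each $\mu_g$ lies in the convex hull of the supports of $\Pi_0$ and $\Pi_1$. The masses $\mu_{gi}=\mu_g(\{\lambda_i\})$ are bounded above and bounded away from zero. Specify a covariance matrix $\Omega(U,\boldsymbol\mu)$ for $(\xi,z)\in\mathbb R^M\times\mathbb R^R$ by
$$\operatorname{Cov}(\xi)=aI+\sum_{g,i}s_iU_{gi}U_{gi}^T,\qquad \operatorname{Cov}(\xi,z_g)=\sum_i\sqrt{\mu_{gi}}\,U_{gi},\qquad \operatorname{Cov}(z)=I .$$

If $U$ has orthonormal columns, $\Omega$ is orthogonally equivalent to a direct sum of $aI$ and $R$ blocks of size $d+1$. In block $g$, the Schur complement of $\operatorname{diag}(\lambda_i)$ is $1-\theta(\mu_g)\ge c$. On the support of $\chi$, polar decomposition puts $U$ within $O(\epsilon_K)$ of a matrix with orthonormal columns. Hence, on that support and for large $K$:

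- $\Omega\succeq\sigma^2I$ for a constant $\sigma\in(0,1]$;
- the variance of $z_g$ explained by $\xi$ is $\theta(\mu_g)+o(1)$;
- each eigenvalue of $\operatorname{Cov}(\xi)$ is within $o(1)$ of $a$ or of some $\lambda_i$.

Take an independent $\xi'\sim\mathcal N(0,(2-a)I_M)$. Let $\tilde X$ list the coordinates of $(\xi+\xi')/\sqrt2$ and $(\xi-\xi')/\sqrt2$, together with one independent standard normal if $K$ is odd. Divide the labels into $R$ groups of nearly equal size, and set
$$h_j=\tfrac12+\tau\big(\Phi(\tilde X_j)-\tfrac12\big),\qquad y_j=\mathbb 1(z_g>t)\quad\text{for }j\text{ in group }g .$$
Under prior $b$, the matrix $U$ has its Gaussian law reweighted by $\chi/E\chi$. Independently, the $\mu_g$ are iid from $\Pi_b$.

With probability tending to one, every row of $U$ has squared norm $O(R/K)=o(1)$. On this event $\operatorname{Var}\tilde X_j=1+o(1)$ and $\operatorname{Cov}(\tilde X_j,z_g)=o(1)$, uniformly in $j$ and $g$. The numbers $a$, $\lambda_i$, $1$ and $2-a$ all lie strictly between $1/\kappa$ and $\kappa$. So the correlation matrix of $\tilde X$ satisfies the eigenvalue condition. The label groups are independent and have size at most $2K/R$, so $\|\operatorname{Cov}(y)\|_F^2\le K^2/r$. This proves part 1.

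On the same event, $E[y_jh_j]=p(t)/2+o(1)$ and $Eh_j^2=\frac14+\frac{\tau^2}{12}+o(1)$. Equation (2) and the law of large numbers over the groups prove part 2.

For part 3 it suffices to compare the laws of $N$ copies of $(\xi,z)$, since the sample is obtained from these by a fixed randomized map.

**Step 2: Polynomials acting on measures.** Let $G_{U,\boldsymbol\mu}$ be the law of these $N$ copies. Its Laplace transform, in the variables $\Theta\in\mathbb R^{N\times M}$ and $\zeta_1,\ldots,\zeta_R\in\mathbb R^N$, is
$$\mathcal L=\exp\Big(\frac a2\|\Theta\|_F^2+\frac12\sum_g|\zeta_g|^2+\sum_{g,i}\Big[\frac{s_i}2|\Theta U_{gi}|^2+\sqrt{\mu_{gi}}\,\zeta_g^T\Theta U_{gi}\Big]\Big).$$
Put $\mathbb P_{\boldsymbol\mu}=E_U[\chi(U)G_{U,\boldsymbol\mu}]$, where $E_U$ is the Gaussian expectation. This measure has mass $E\chi=1-o(1)$.

For a polynomial $Q(\Theta,\zeta)$ and one of these measures $G$, write $QG$ for the signed measure whose Laplace transform is $Q$ times that of $G$. Because $\Omega\succeq\sigma^2I$, the measure $G_{U,\boldsymbol\mu}$ is the law of $Z+\sigma W$, where $W$ is standard Gaussian and independent of $(Z,U,\boldsymbol\mu)$. By Fact 3, for bounded $T$,
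$$\int T\,d(QG_{U,\boldsymbol\mu})=E\big[T(Z+\sigma W)H_Q(W)\mid U,\boldsymbol\mu\big],\qquad \|QG_{U,\boldsymbol\mu}\|_{TV}\le\sigma^{-\deg Q}\|Q\|_{(2)}. \tag{7}$$
All polynomials below have bounded degree.

Let $A=\Theta\Theta^T/M$ and $Y_{g,\ell}=\zeta_g^TA^\ell\zeta_g$. For fixed $q$ and $\ell$, and any $v\in\mathbb R^M$, we claim that
$$\|Y_{g,\ell}\|_{(q)}\le K^{-w_\ell/2+o(1)},\qquad \|\zeta_g^TA^\ell\Theta v\|_{(q)}\le|v|\,K^{-w_\ell/2+o(1)}, \tag{8}$$
where $w_0=-\gamma$.

To see this, take $\Theta$ and $\zeta_g$ to be complex Gaussian. The transposes involve no conjugation, so $EA=0$. The real and imaginary parts of $A$ are linear combinations of blocks of a centered $2N\times2N$ sample covariance matrix. Fact 2 therefore bounds every fixed $L^q$ norm of $\|A\|$ by $C\sqrt{N/K}$.

Given $\Theta$, the form $Y_{g,\ell}$ has $L^2$ norm $\sqrt2\|A^\ell\|_F\le\sqrt{2N}\|A\|^\ell$. The form $\zeta_g^TA^\ell\Theta v$ has $L^2$ norm at most $\|A\|^\ell|\Theta v|$, and $|\Theta v|$ has $L^q$ norms $O(\sqrt N|v|)$. Gaussian hypercontractivity and Hölder's inequality now give (8), because $N(N/K)^\ell=K^{-w_\ell+o(1)}$.

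**Step 3: Changing one group.** Fix $g$ and $i$. We have
$$\partial_{\mu_{gi}}\mathcal L=\frac{\zeta_g^T\Theta U_{gi}}{2\sqrt{\mu_{gi}}}\,\mathcal L,\qquad \nabla_{U_{gi}}\mathcal L=\big(s_i\Theta^T\Theta U_{gi}+\sqrt{\mu_{gi}}\,\Theta^T\zeta_g\big)\mathcal L .$$
Put $J_\ell=E_U[\chi\,\zeta_g^TA^\ell\Theta U_{gi}\,\mathcal L]$. Gaussian integration by parts in $U_{gi}$ gives
$$J_\ell=s_iJ_{\ell+1}+\sqrt{\mu_{gi}}\,Y_{g,\ell+1}E_U[\chi\mathcal L]+M^{-1}E_U\big[\zeta_g^TA^\ell\Theta(\nabla_{U_{gi}}\chi)\,\mathcal L\big].$$
Choose a constant $\ell_0$ with $w_{\ell_0}>4$, and iterate this identity from $\ell=0$ to $\ell_0-1$. Let $Q$ be any polynomial that does not depend on $U$ or on $\mu_g$ and has $\|Q\|_{(4)}=O(1)$. We obtain
$$\partial_{\mu_{gi}}(Q\mathbb P_{\boldsymbol\mu})=\frac12\sum_{\ell=1}^{\ell_0}s_i^{\ell-1}Y_{g,\ell}\,Q\,\mathbb P_{\boldsymbol\mu}+O_{TV}(K^{-2}). \tag{9}$$
Indeed, the term containing $J_{\ell_0}$ has total variation $O(K^{-2})$ by (7), (8) and Hölder's inequality. The terms containing $\nabla\chi$ have total variation at most $K^{O(1)}P(\chi\ne1)$. Both bounds are uniform in $\boldsymbol\mu$.

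Now let $\nu$ lie in the support of $\Pi_0$ or $\Pi_1$, and put
$$x_\ell(\nu)=\int(\lambda-a)^{\ell-1}\,d(\nu-\mu^*),\qquad \Delta_{g,\nu}=\frac12\sum_{\ell=1}^{\ell_0}x_\ell(\nu)\,Y_{g,\ell}.$$
The function $x_\ell$ is an affine combination of $m_1,\ldots,m_\ell$. It vanishes for $\ell\le L$, since the free moments are constant. By (8), every fixed norm $\|\Delta_{g,\nu}\|_{(q)}$ is at most $K^{-w_{L+1}/2+o(1)}$, and $w_{L+1}>0$.

Hold the other groups fixed, and write $\mathbb P[\nu]$ for $\mathbb P_{\boldsymbol\mu}$ with $\mu_g=\nu$. Along the segment $\nu_s=\mu^*+s(\nu-\mu^*)$, equation (9) gives, for each fixed $k\ge0$,
$$\frac d{ds}\,\Delta_{g,\nu}^k\mathbb P[\nu_s]=\Delta_{g,\nu}^{k+1}\mathbb P[\nu_s]+O_{TV}(K^{-2}).$$
Choose a constant $k_0$ with $k_0w_{L+1}>4$. Integrate repeatedly, and bound the term of order $k_0$ by (7). This gives
$$\mathbb P[\nu]=\sum_{k<k_0}\frac{\Delta_{g,\nu}^k}{k!}\,\mathbb P[\mu^*]+O_{TV}(K^{-2}).$$
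Consequently,
$$\int\mathbb P[\nu]\,d(\Pi_1-\Pi_0)=Q_g\,\mathbb P[\mu^*]+O_{TV}(K^{-2}),\qquad Q_g=\sum_{k<k_0}\int\frac{\Delta_{g,\nu}^k}{k!}\,d(\Pi_1-\Pi_0). \tag{10}$$

The polynomial $Q_g$ is a fixed finite linear combination of products $\prod_sY_{g,\ell_s}$ with all $\ell_s>L$. The coefficient of such a product is a multiple of $\int\prod_sx_{\ell_s}\,d(\Pi_1-\Pi_0)$. If $\sum_sw_{\ell_s}\le\alpha$, then $\prod_sx_{\ell_s}\in\mathcal V$, so this coefficient is zero. In particular, $Q_g$ has no constant term. By (8) and Hölder's inequality, there is a constant $\delta_0>0$ with
$$\|Q_g\|_{(2)}^2\le K^{-\alpha-\delta_0}\quad\text{for large }K. \tag{11}$$

**Step 4: Changing all groups.** Let $\Pi_s=(1-s)\Pi_0+s\Pi_1$ and $\mathbb P^s=\int\mathbb P_{\boldsymbol\mu}\,d\Pi_s^{\otimes R}$. Since $\mu^*$ is a common atom, $\Pi_s(\{\mu^*\})\ge c$ for all $s\in[0,1]$.

Take any $T$ with $|T|\le1$. The product rule, (10) and (7) give
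$$\frac d{ds}\int T\,d\mathbb P^s=E\Big[\chi(U)\,T(Z+\sigma W)\sum_{g=1}^R\frac{\mathbb 1(\mu_g=\mu^*)}{\Pi_s(\{\mu^*\})}\,H_{Q_g}(W)\Big]+O(RK^{-2}),$$
where $U$ is Gaussian and $\boldsymbol\mu\sim\Pi_s^{\otimes R}$.

Every monomial of $Q_g$ contains a coordinate of $\zeta_g$ and no coordinate of any other $\zeta_{g'}$. By Fact 3, the variables $H_{Q_g}(W)$ are therefore orthogonal. They are also independent of $\boldsymbol\mu$. Cauchy–Schwarz and (11) bound the derivative by
$$C\sqrt{RK^{-\alpha-\delta_0}}+O(K^{-1})=o(1),$$
uniformly in $s$ and $T$. Integrating over $s$ and dividing by $E\chi$ proves part 3. ∎

### Proof of Theorem 1

*Lower bound.* Fix $t$ with $d_t>0$, and let $\varepsilon>0$. Lemma 3 gives a tame pair with gap at least $2d_t-\varepsilon$. Apply Lemma 4 to it. We may assume that an estimator $\tilde{\mathcal C}$ takes values in $[0,1]$. Writing $E_b$ for expectation under prior $b$,
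$$E_0|\tilde{\mathcal C}-v_0|+E_1|\tilde{\mathcal C}-v_1|\ge|v_1-v_0|\,(1-o(1)),$$
because the two laws of the sample have overlap $1-o(1)$. By parts 1 and 2 of Lemma 4, the worst-case risk is at least $d_t-\varepsilon/2-o(1)$. Let $\varepsilon\to0$ and take the supremum over $t$.

*Upper bound.* Condition on a first half for which Lemma 1 holds. The complementary event contributes $o(1)$.

If $\hat p_j\notin[\eta,1-\eta]$, the bounds $p^2\le\Psi\le p$ show that $\hat\Psi_j$ has error at most $\eta+o(1)$. For the other labels, Lemma 1 gives
$$b_{j,\ell}/\varphi(\hat t_j)^2=m_\ell(\nu_j)+O_\eta(\delta_B)+o(1).$$
The conditional mean of $\hat\Psi_j$ is $P_t$ evaluated at these numbers. By Fact 1, the conditional bias is at most
$$\mathcal E(\alpha,\gamma)+3\eta+O_\eta(\delta_B)+o(1).$$

Next apply Lemma 2 to each of the finitely many monomials in use, noting that $K^\ell/n^{\ell+1}=K^{w_\ell+o(1)}$. If $\alpha>0$, regularity implies that every such monomial has weight strictly below $\alpha$. If $\alpha=0$, it implies that every factor has $w_\ell<0$. In both cases the conditional variance of $K^{-1}\sum_j\hat\Psi_j$ tends to zero. Choose $\eta$ small, and then $B$ large. ∎

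### Proof of Theorem 2

Let $\mathcal C_j$ and $\mathcal C_{{\rm mar},j}$ be the errors of label $j$, and let $c_{jj}=\operatorname{Cov}(X_j,z_j)$. The argument for (2) also gives
$$\mathcal C_{{\rm mar},j}=\Psi(c_{jj}^2,t_j)+E[h_j^2-2y_jh_j]. \tag{12}$$
Jensen's inequality gives $\mathcal C_{{\rm mar},j}\le\mathcal C_j$.

Put $q_j=\operatorname{Cov}(X,y_j-h_j)$. Projecting $E[y_j\mid X]-h_j$ onto the linear functions of $X$ gives $|q_j|^2/\kappa\le q_j^T\Sigma^{-1}q_j\le\mathcal C_j$. This proves the left side of (3).

Let $\beta_j=\operatorname{Cov}(X_j,h_j)$. Then $q_j=\varphi(t_j)c_j-\beta_j\Sigma_{\cdot j}$, so
$$\kappa|q_j|^2\ge q_j^T\Sigma^{-1}q_j=\varphi(t_j)^2\theta_j-2\varphi(t_j)\beta_jc_{jj}+\beta_j^2\ge\varphi(t_j)^2(\theta_j-c_{jj}^2).$$
By Fact 1,
$$\mathcal C_j-\mathcal C_{{\rm mar},j}\le\frac{e^{-t_j^2/2}}{2\pi}\int_{c_{jj}^2}^{\theta_j}\frac{dx}{\sqrt{1-x}}\le\varphi(t_j)\sqrt{\theta_j-c_{jj}^2}\le\sqrt\kappa\,|q_j| .$$
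Averaging over $j$ and using Cauchy–Schwarz proves the right side of (3).

*Part 1.* By (4), $\|\operatorname{Cov}(h)\|_F\le\kappa\sqrt K$. Since $\operatorname{Cov}(y-h)\preceq2\operatorname{Cov}(y)+2\operatorname{Cov}(h)$, Lemma 2 applies to the residuals. It bounds the conditional variance of $\hat{\mathcal G}$ by $C/n+CK/(rn^2)=o(1)$. By Lemma 1, the conditional bias is $O(\delta_B)$.

To estimate $\mathcal C_{\rm mar}$, use (12). Estimate $c_{jj}$ by the $j$th coordinate of $\hat u_j/\varphi(\hat t_j)$ from Section 4.3, clipped to $[-1,1]$, and treat extreme prevalences as in that section. For the remaining labels, the estimate of $c_{jj}$ has mean absolute error $O_\eta(\delta_B)+o(1)$. The function $\Psi$ is uniformly continuous in the correlation and the prevalence. Both risks therefore vanish if $\eta\to0$ and $B\to\infty$ slowly enough, with $B$ large relative to $\eta$.

*Part 2.* Here $w_1>\alpha$, so $\mathcal V$ contains only constants and there are no free moments. Take $t=0$, and let $\Pi_0$ and $\Pi_1$ be point masses at measures with $\theta=0$ and $\theta=1$. Apply Lemma 3(2), and then Lemma 4 with small $\tau$. Since $\Psi(0,0)=1/4$ and $\Psi(1,0)=1/2$, we can arrange $v_0<\varepsilon$ and $v_1>1/4-\varepsilon$. The two laws of the sample are at total variation distance $o(1)$, which proves the claim. ∎

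### Proof of Theorem 3

*Part 1.* When $\alpha=0$, the space $\mathcal V$ consists of the polynomials in the free moments. By Lemma 3, $2d_t$ is the largest value of $\Psi(\theta(\nu_1),t)-\Psi(\theta(\nu_0),t)$ over pairs in $\mathcal M$ whose moments $m_1,\ldots,m_L$ agree. For $L=0$ this gives $\mathcal E=\sup_tp(t)(1-p(t))/2=1/8$, which agrees with (1).

Let $L\ge1$. Let $q$ be the Chebyshev polynomial of degree $L$ for the interval $[1/\kappa,\kappa]$, normalized by $q(0)=1$. On that interval,
$$|q|\le\epsilon_L:=\frac{2\rho^L}{1+\rho^{2L}},$$
and $q$ alternates between $\epsilon_L$ and $-\epsilon_L$ at $L+1$ points. The function $(1-q(\lambda))/\lambda$ is a polynomial of degree $L-1$, so it has the same integral under $\nu_0$ and $\nu_1$. Hence
$$\theta(\nu_0)\ge\vartheta_L\,\theta(\nu_1),\qquad \vartheta_L=\frac{1-\epsilon_L}{1+\epsilon_L}=\Big(\frac{1-\rho^L}{1+\rho^L}\Big)^2 .$$

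Equality is attainable. The divided-difference weights on the $L+1$ alternation points alternate in sign and annihilate all polynomials of degree at most $L-1$. Use their absolute values to define $\nu_1$ on $\{q=\epsilon_L\}$ and $\nu_0$ on $\{q=-\epsilon_L\}$. Scale both so that $\theta(\nu_1)=1$. Then $\theta(\nu_0)=\vartheta_L$.

By Fact 1, with $\theta=\theta(\nu_1)$, the difference in $\Psi$ is at most $(\arcsin\theta-\arcsin(\vartheta_L\theta))/(2\pi)$. This is increasing in $\theta$, so it is at most $\arccos(\vartheta_L)/(2\pi)$. The pair just constructed attains this value at $t=0$.

*Part 2.* The space $\mathcal V$ grows with $\alpha$, so $\mathcal E(\alpha,\gamma)\le\mathcal E(0,\gamma)$. The upper bound then follows from $\arccos x\le\frac\pi2\sqrt{1-x}$ on $[0,1]$ and $1-\vartheta_L\le4\rho^L$.

For the lower bound, take the extremal pair from part 1 with $L+1$ in place of $L$. Consider the segment $\nu_1+s(\nu_0-\nu_1)$ for $s\in[0,1]$. Along it $m_1,\ldots,m_{L+1}$ are constant. Every other moment is affine in $s$ and has weight greater than $1-\gamma$. Since $1/(1-\gamma)<L+2$, each $P\in\mathcal V$ restricts to a polynomial in $s$ of degree at most $L+1$.

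On this segment,
$$\Psi(\theta,0)=\frac12-\frac{\arccos(1-xs)}{2\pi},\qquad x=1-\vartheta_{L+1}\in[\rho^{L+1},4\rho^{L+1}].$$
We have $\arccos(1-xs)=\sqrt{2xs}+O(x^{3/2})$ uniformly in $s$. By Bernstein's theorem, the uniform distance on $[0,1]$ from $\sqrt s$ to the polynomials of degree $k\ge1$ is at least $c/k$ (DeVore and Lorentz, 1993). This proves the bound when $L$ exceeds a constant depending on $\kappa$. For each of the remaining values of $L$, the distance is positive because $\arccos(1-xs)$ is not a polynomial.

*Part 3.* If $\alpha+2\gamma<1$, only constants are visible, and $\mathcal E=1/8$ as above.

Otherwise $m_1\in\mathcal V$. Since $\theta/\kappa\le m_1\le\kappa\theta$, every matched pair satisfies $\int\theta\,d\Pi_0\ge\kappa^{-2}\int\theta\,d\Pi_1$. Fact 1 gives
$$\varphi(t)^2\theta\le\Psi(\theta,t)-p(t)^2\le p(t)(1-p(t))\,\theta .$$
So every gap is at most $p(t)(1-p(t))-\varphi(t)^2/\kappa^2$. This function of $t$ is continuous, lies below $1/4$, and vanishes at infinity. Hence $\mathcal E<1/8$.

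*Part 4.* All polynomials of degree at most $k$ in $m_1$ are visible. We have $m_1/\kappa\in[0,1]$ and $|\theta-m_1/\kappa|\le2(\kappa-1)$. By Fact 1, replacing $\theta$ with $m_1/\kappa$ changes $\Psi$ by $O(\sqrt{\kappa-1})$. Fact 1 also shows that $u\mapsto\Psi(\cos u,t)$ is $\frac1{2\pi}$-Lipschitz. By Jackson's theorem it is within $O(1/k)$ of a cosine polynomial of degree $k$, which is an algebraic polynomial of degree $k$ in $\cos u$. ∎

### Proof of Corollary 1

The minimax risk is nonincreasing in both $N$ and $r$. Suppose $N\le K^\gamma$ along a subsequence, for some $\gamma<1$. Then Theorem 1 and Theorem 3(2) keep the risk away from zero along that subsequence.

Conversely, suppose $\liminf\log N/\log K\ge1$. Use only $\lfloor K^\gamma\rfloor$ examples, where $(0,\gamma)$ is regular. The limit superior of the risk is then at most $\rho^{L/2}/4$, which tends to zero as $\gamma\to1$.

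The formula for $\gamma(\varepsilon)$ follows from Theorem 3(2), because $L\sim1/(1-\gamma)$ as $\gamma\to1$. ∎
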